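# A SHORT PROOF OF THE CONVERGENCE RATE OF CONVEX CLASSIFIERS IN MONOTONIC MONTE CARLO SETTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short proof of the theorem of Bousquet, Klein and Moutoussamy on the estimation of a failure set by aggregated monotonic Support Vector Machines. The computer model is increasing on $[0,1]^d$, its failure set is convex with positive volume, and the design consists of $n$ independent uniform points. The estimated set is then almost surely within Hausdorff distance $O((\log n/n)^{1/d})$ of the failure set. The rate follows from one elementary remark: two convex sets that share a cube and agree on a well-spread design are close to each other. No theorem on set estimation is used, the model need not be continuous, and the constant is explicit.

*Keywords:* limit state surface; monotonicity; convexity; Hausdorff distance; support vector machines

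2010 Mathematics Subject Classification: Primary 65C05; Secondary 60D05

## 1. Introduction

In structural reliability, a costly computer model $g$ separates its inputs into failing and safe situations, and the failure set $\mathbb U^-=\{g\le 0\}$ has to be located from few runs. When $g$ is monotonic, each run also reveals the class of a whole box of inputs, a fact exploited in [1, 8]. For an increasing $g$ with a convex failure set, Bousquet, Klein and Moutoussamy [2] proposed an estimator $F_n$ built from linear Support Vector Machines (SVM). Their Theorem 1 states that the associated classifier is increasing and reproduces the data, and that $F_n$ is a convex polyhedron. It also states that, for an independent uniform design, $F_n$ converges to $\mathbb U^-$ at the rate $(\log n/n)^{1/d}$. This last part tacitly requires $\mathbb U^-$ to have positive volume.

The argument of [2] has four steps. A regularity property is obtained for $\mathbb U^-$ from [5], and then for its complement. The input space is cut along the limit state surface and glued back. Finally, a set estimation theorem from [9] is applied to the glued space. These steps are all replaced here by the three-line proof of Lemma 1 and a union bound. The new proof also closes a gap, since the intermediate proposition used in [2] fails in its stated generality (Example 1). All references to [2] concern the 2015 preprint; the journal version [3] was not available for comparison.

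The ingredients are classical. Contracting an inner ball or cube towards a point is the usual way to see that a convex body has enough mass near each of its points. Such bounds underlie the rates of Dümbgen and Walther [5] and Brunel [4] for the convex hull of a sample, which are the closest earlier results. Lemma 2 is a standard and crude estimate of the largest gap in a uniform sample, for which sharp results are due to Janson [6]. Rates for the convex hull control an estimator that lies inside its target, whereas $F_n$ may overflow $\mathbb U^-$. The point of this article is that the contraction can also be performed *inside the estimator*, so that one argument controls both errors.

Notation is fixed in Section 2. The two lemmas behind the rate are stated in Section 3 and applied to the classifier in Section 4. A short discussion follows in Section 5, and the proofs are gathered in Section 6.

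## 2. Framework

Let $\mathbb U=[0,1]^d$ with $d\ge1$, and let $\mu$ be the Lebesgue measure. For a measurable function $g:\mathbb U\to\mathbb R$, set

$$\mathbb U^-=\{\mathbf x\in\mathbb U: g(\mathbf x)\le0\},\qquad \mathbb U^+=\mathbb U\setminus\mathbb U^-,\qquad p=\mu(\mathbb U^-).$$

**Definition 1.** Write $\mathbf u\preceq\mathbf v$ when $u_i\le v_i$ for every $i$. A function $f$ on $\mathbb U$ is *globally increasing* when $\mathbf u\preceq\mathbf v$ implies $f(\mathbf u)\le f(\mathbf v)$.

**Assumption 1.** *The function $g$ is globally increasing.*

A design $\mathbf X_1,\dots,\mathbf X_n\in\mathbb U$ splits into the two classes $\Xi_n^\pm=\{\mathbf X_1,\dots,\mathbf X_n\}\cap\mathbb U^\pm$. Throughout, a *cube* is closed and has its edges parallel to the axes, and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.** The Hausdorff distance between two non-empty subsets $A,B$ of $\mathbb U$ is

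$$d_H(A,B)=\max\Big(\sup_{\mathbf x\in A}\inf_{\mathbf y\in B}\|\mathbf x-\mathbf y\|,\ \sup_{\mathbf y\in B}\inf_{\mathbf x\in A}\|\mathbf x-\mathbf y\|\Big).$$

## 3. Convergence results

The first lemma is deterministic, and the two sets play the same role in it.

**Lemma 1.** *Let $A,B\subset\mathbb U$ be convex sets that both contain a cube $Q$ of side $a$. Let $0<\delta\le a$, and let $S$ be a set meeting every cube of side $\delta$ contained in $\mathbb U$. If $A\cap S=B\cap S$, then*

$$d_H(A,B)\le\sqrt d\,\delta/a.$$

The second lemma gives an admissible $\delta$ for a Monte Carlo design. For $n\ge5$, define the positive integer

$$m_n=\Big\lfloor\Big(\frac{n}{3\log n}\Big)^{1/d}\Big\rfloor .$$

**Lemma 2.** *Let $(\mathbf X_k)_{k\ge1}$ be independent and uniformly distributed on $\mathbb U$. Almost surely, for all large $n$, the set $\{\mathbf X_1,\dots,\mathbf X_n\}$ meets every cube of side $2/m_n$ contained in $\mathbb U$.*

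The convexity of the estimator is essential, as the following example shows.

**Example 1.** Take $d=2$, $g(\mathbf x)=x_1+x_2-1/2$ and an independent uniform design. The function $g$ is continuous, and both $\mathbb U^-$ and $\mathbb U^+$ are convex with non-empty interior. Let

$$G_n=\mathbb U\setminus\bigcup_{\mathbf x\in\Xi_n^+}\{\mathbf u:\mathbf x\preceq\mathbf u\}$$

be the set of inputs that monotonicity has not yet certified as safe. Almost surely no design point has a zero coordinate, so $(1,0)\in G_n$ for every $n$. Since $x_1\le1/2$ on $\mathbb U^-$, it follows that $d_H(G_n,\mathbb U^-)\ge1/2$ for every $n$.

The sets $G_n$ satisfy the hypotheses of Proposition 4 of [2], from which the rate is deduced there. The Hausdorff statements in parts (1) and (3) of that proposition therefore need a further hypothesis. Theorem 1 of [2] nevertheless holds, because its estimator is convex.

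## 4. Application: estimating $\mathbb U^-$ using Support Vector Machines

Given $n$ and $\mathbf x\in\Xi_n^+$, the monotonic SVM of [2] is an affine function $h_{\mathbf x}(\mathbf u)=w_0+\mathbf w^T\mathbf u$ that minimises $\|\mathbf w\|^2/2$ subject to

$$\mathbf w\succeq\mathbf 0,\qquad h_{\mathbf x}(\mathbf x)\ge1,\qquad h_{\mathbf x}\le-1\ \text{ on }\Xi_n^-. \tag{4.1}$$

**Lemma 3.** *Under Assumption 1, if $\mathbb U^-$ is convex, this problem has a solution.*

The margin plays no role below. It is enough that the affine functions $h_{\mathbf x}$, which may depend on $n$, satisfy

$$\mathbf w\succeq\mathbf 0,\qquad h_{\mathbf x}(\mathbf x)>0,\qquad h_{\mathbf x}\le0\ \text{ on }\Xi_n^-. \tag{4.2}$$

The estimator of $\mathbb U^-$ is

$$F_n=\{\mathbf u\in\mathbb U:\ h_{\mathbf x}(\mathbf u)\le0\ \text{ for all }\mathbf x\in\Xi_n^+\},$$

and the classifier $f_n$ equals $-1$ on $F_n$ and $+1$ on $\mathbb U\setminus F_n$. Set $\operatorname{sign}(t)=1$ if $t>0$, and $\operatorname{sign}(t)=-1$ otherwise.

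**Theorem 1.** *Let Assumption 1 hold and let $\mathbb U^-$ be convex. For any choice of functions $h_{\mathbf x}$ satisfying (4.2), and in particular for the monotonic SVM, the following hold.*

**(1)** *The classifier $f_n$ is globally increasing.*

**(2)** *$f_n(\mathbf X_k)=\operatorname{sign}(g(\mathbf X_k))$ for $k=1,\dots,n$.*

**(3)** *$F_n$ is a convex polyhedron.*

**(4)** *If $p>0$ and the $\mathbf X_k$ are independent and uniformly distributed on $\mathbb U$, then almost surely, for all large $n$,*

$$d_H(F_n,\mathbb U^-)\le\frac{4d^{3/2}}{p\,m_n}.$$

*Hence, almost surely, $d_H(F_n,\mathbb U^-)\to0$ and $d_H(F_n,\mathbb U^-)=O\big((\log n/n)^{1/d}\big)$.*

**Remark 1.** The condition $p>0$ is not written in Theorem 1 of [2]. It is implied by the regularity of $\mathbb U^-$ invoked in the proof there, and it cannot be dropped. If $p=0$, then almost surely $\Xi_n^-$ is empty, the SVM gives $\mathbf w=\mathbf 0$ and $F_n=\emptyset$, and the distance is undefined. No other rule based on the labels can cover this case: for $d=2$, the models $g(\mathbf x)=x_1$ and $g(\mathbf x)=x_1+x_2$ almost surely produce the same labels, while their failure sets are a segment and a point.

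## 5. Discussion

The proof uses neither the continuity of $g$ nor any hypothesis on the limit state surface, such as Assumption 2 of [2]. For the rate, monotonicity serves only to place a fixed cube inside both $\mathbb U^-$ and $F_n$. Since Lemma 1 is deterministic, it also applies to other space-filling designs, once their largest empty cube has been bounded. No claim is made about the optimality of the constant or of the logarithmic factor.

## 6. Proofs

*Proof of Lemma 1.* Let $\mathbf x\in A$ and $t=\delta/a\in(0,1]$. By convexity, the cube $(1-t)\mathbf x+tQ$ lies in $A$. Its side is $\delta$, so it contains a point $\mathbf s=(1-t)\mathbf x+t\mathbf q$ of $S$, with $\mathbf q\in Q$. Then $\mathbf s\in A\cap S\subset B$ and $\|\mathbf s-\mathbf x\|=t\|\mathbf q-\mathbf x\|\le t\sqrt d$. Exchanging $A$ and $B$ ends the proof. □

*Proof of Lemma 2.* Write $m=m_n$ and divide $\mathbb U$ into $m^d$ cells of side $1/m$. Every cube of side $2/m$ in $\mathbb U$ contains a cell. Since $m^d\le n/(3\log n)\le n$, the probability that some cell contains none of $\mathbf X_1,\dots,\mathbf X_n$ is at most

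$$m^d(1-m^{-d})^n\le n\,e^{-3\log n}=n^{-2}.$$

The Borel–Cantelli lemma gives the result. □

*Proof of Lemma 3.* If $\Xi_n^-$ is empty, take $h_{\mathbf x}\equiv1$. Otherwise, let $C=\operatorname{conv}(\Xi_n^-)+(-\infty,0]^d$, which is closed and convex. As $\operatorname{conv}(\Xi_n^-)\subset\mathbb U^-$ and $g$ is increasing, $\mathbf x\notin C$. A point outside a non-empty closed convex set is strongly separated from it by a hyperplane [7, Corollary 11.4.2]. Hence some affine function $h$ satisfies $h(\mathbf x)\ge1$ and $h\le-1$ on $C$. Its slopes are non-negative, because it is bounded above on $C$. So (4.1) is feasible. These constraints bound $w_0$ whenever $\mathbf w$ is bounded, and the minimum is attained by compactness. □

*Proof of Theorem 1.* **(1)** If $\mathbf u\preceq\mathbf v$ and $\mathbf v\in F_n$, then $h_{\mathbf x}(\mathbf u)\le h_{\mathbf x}(\mathbf v)\le0$ for all $\mathbf x\in\Xi_n^+$, so $\mathbf u\in F_n$.

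**(2)** By (4.2), $F_n$ contains $\Xi_n^-$, and each $\mathbf x\in\Xi_n^+$ is excluded by its own function $h_{\mathbf x}$.

**(3)** The set $F_n$ is the intersection of $\mathbb U$ with finitely many sets defined by an affine inequality.

**(4)** Let $a=p/(2d)$. The set $\mathbb U^-\cap[a,1]^d$ has measure at least $p-da>0$, so almost surely it contains some $\mathbf X_k$. For $n\ge k$, this point also belongs to $F_n$, by **(2)**. Since $g$ and $f_n$ are increasing, both $\mathbb U^-$ and $F_n$ then contain $Q=[0,a]^d$.

These two sets are convex, and by **(2)** they agree on $S=\{\mathbf X_1,\dots,\mathbf X_n\}$. By Lemma 2, almost surely Lemma 1 applies for all large $n$ with $\delta=2/m_n\le a$. It gives

$$d_H(F_n,\mathbb U^-)\le\frac{2\sqrt d}{a\,m_n}=\frac{4d^{3/2}}{p\,m_n}.\qquad\square$$

## References

[1] Bousquet, N. (2012). *Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints*, Annales de la Faculté des Sciences de Toulouse, **21**, 557-591.

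[2] Bousquet, N., Klein, T. and Moutoussamy, V. (2015). *Approximation of limit state surfaces in monotonic Monte Carlo settings*, preprint of 18 March 2015, hal-01133340.

[3] Bousquet, N., Klein, T. and Moutoussamy, V. (2018). *Approximation of limit state surfaces in monotonic Monte Carlo settings, with applications to classification*, SIAM/ASA Journal on Uncertainty Quantification, **6**, 1-33.

[4] Brunel, V.-E. (2019). *Uniform behaviors of random polytopes under the Hausdorff metric*, Bernoulli, **25**, 1770-1793.

[5] Dümbgen, L. and Walther, G. (1996). *Rates of convergence for random approximations of convex sets*, Advances in Applied Probability, **28**, 384-393.

[6] Janson, S. (1987). *Maximal spacings in several dimensions*, The Annals of Probability, **15**, 274-280.

[7] Rockafellar, R. T. (1970). *Convex Analysis*, Princeton University Press.

[8] de Rocquigny, E. (2009). *Structural reliability under monotony: properties of FORM, simulation or response surface methods and a new class of monotonous reliability methods (MRM)*, Structural Safety, **31**, 363-374.

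[9] Rodríguez Casal, A. (2007). *Set estimation under convexity type assumptions*, Annales de l'Institut Henri Poincaré (B), **43**, 763-774.
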